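\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Square-Root Regret for Age-of-Information Bandits with Arbitrarily Correlated Short Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each of $T$ slots a source sends an update over one of $K$ channels and learns whether it arrived. A hidden state decides which channels work. The correlated Age-of-Information (AoI) bandit model takes this state to be i.i.d.\ over time, although real blockages persist. We allow any state process that the scheduler does not influence, including a fixed adversarial sequence, provided that outages are short: given the past, the wait for each channel's next working slot has third moment at most $D^3$. Regret is measured against the best fixed channel.

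For $D\ge8$ and $T\ge8KD$, the minimax AoI regret is $\Theta(\sqrt{D^3KT})$, the same as for i.i.d.\ states. The policy redraws its channel with probability one over the current AoI. Knowing the current AoI is essential. If acknowledgements arrive one slot late, every policy has regret $\Omega(K^{1/3}T^{2/3}/\log T)$ on some stationary instance. This loss is caused by correlation between channels. For independent stationary channels with short outages, $\tilde O(\sqrt{D^3KT})$ is achievable despite the delay, with no mixing assumption. The same argument gives $O(\sqrt{KT\log T})$ regret for bandits with unit switching costs whose arms are independent stationary $[0,1]$-valued processes.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Millimeter-wave links are easily blocked. One obstacle can disable several channels together, and it usually stays for more than one slot. Channel outcomes are therefore correlated across channels and across time, in ways that are hard to model.

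The Age-of-Information (AoI) \cite{kaul} is the time since the monitor last received an update. Unlike throughput, it depends on the order of successes and failures, since an outage contributes quadratically in its length. It is thus sensitive to correlation across time.

Juneja, Fatale and Moharir \cite{juneja} model correlation across channels by a hidden state that determines which channels work. They prove logarithmic bounds on AoI regret when the state is drawn independently in each slot. Under that assumption, AoI regret can be bounded by counting the uses of sub-optimal channels \cite{fatale}.

We remove the independence assumption. Counting then fails: a scheduler that mixes two equally good channels can be worse than both, because it joins their outages together. Changing channels has a hidden cost, and bandits with switching costs have regret of order $T^{2/3}$ \cite{dekel-switch}. The question is whether fresh delivery can still be learned at the rate $\sqrt T$.

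\subsection{Our Contributions}
The benchmark is the best fixed channel. The parameter $D$ bounds the typical length of an outage (Definition~\ref{def:scale}).

\textit{Optimal regret under arbitrary correlation:} Our main result is a policy that, given $D$, has AoI regret $O(\sqrt{D^3KT})$ for every state process of outage scale $D$ (Theorem~\ref{thm:main}). For $D\ge8$ and $T\ge8KD$, a matching lower bound holds already for i.i.d.\ states (Theorem~\ref{thm:lower}). The same policy has logarithmic regret on i.i.d.\ instances with a unique best channel. The key is an exact identity that removes the hidden switching cost.

\textit{The current AoI is needed:} With acknowledgements delayed by one slot, the worst-case regret rises to $\tilde\Omega(K^{1/3}T^{2/3})$, even for stationary states and $D=8$ (Theorem~\ref{thm:blind}).

\textit{Correlation between channels is the cause:} For independent stationary channels of outage scale $D$, the delay costs at most logarithmic factors (Theorem~\ref{thm:indep}). The proof also shows that the $T^{2/3}$ barrier for bandits with switching costs disappears for independent stationary arms, however long their memory (Theorem~\ref{thm:switch}).

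\subsection{Related Work}
AoI regret for i.i.d.\ channels is studied in \cite{fatale,atay}, and with a latent state \cite{gupta} in \cite{juneja}. The works \cite{song,wang} let the success probabilities change over time and build on non-stationary bandit methods. Competitive ratios for scheduling several users on adversarial channels appear in \cite{banerjee}. We know of no earlier $O(\sqrt T)$ bound on the AoI regret of channel selection for arbitrary outcome sequences with short outages.

For adversarial losses with bounded memory, batching gives regret $O(T^{2/3})$ \cite{arora}. Dekel et al.\ show that this rate is essentially optimal for switching costs \cite{dekel-switch}, and when the loss is the minimum of two consecutive adversarial values \cite{dekel-comp}. The AoI is a sum of minima of consecutive failure indicators, yet it turns out to be easier. Theorem~\ref{thm:blind} uses the lower bound of \cite{dekel-switch} and the idea, from \cite{dekel-comp}, of simulating a switching cost by paired perturbations. Arms with memory are treated under Markov or mixing assumptions in \cite{ortner,grune}. Theorems~\ref{thm:indep} and \ref{thm:switch} need neither.

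Our redraw rule is reservoir sampling \cite{vitter}. We combine it with the Tsallis-entropy method \cite{audibert} and its self-bounding analysis \cite{wei,zimmert}. The second policy uses log-barrier mirror descent \cite{foster,wei}. Switches triggered by losses appear, under full information, in \cite{geulen}.

\section{Setting}
\label{sec:setting}
\subsection{Correlated Bandit Model with Memory}
There are $K\ge2$ channels and $T\ge2$ slots. The hidden state in slot $t$ is $X_t$. Channel $k$ works if $y_k(t)=Y_k(X_t)$ equals $1$, where $Y_k$ is a $\{0,1\}$-valued reward function. The scheduler picks a channel $k_t$ and sees only $y_{k_t}(t)$.

The process $(X_t)_{t\ge1}$ may have any law. It is unaffected by the scheduler's choices and independent of its private randomness. Our policies do not use the functions $Y_k$, and our lower bounds hold when these are known.

\begin{definition}[Waiting time and outage scale]
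\label{def:scale}
The waiting time of channel $k$ in slot $t$ is
\[
w_k(t)=\min\{j\ge1: y_k(t+j-1)=1\}.
\]
The process has outage scale $D\ge1$ if, for all $k$ and $t$,
\[
\E[w_k(t)^3\mid X_1,\dots,X_{t-1}]\le D^3\quad\text{almost surely.}
\]
\end{definition}

A deterministic sequence in which no channel fails $D$ times in a row has outage scale $D$. If every channel works with conditional probability at least $\mu$ given the past, then $D=2/\mu$ is valid, since a geometric variable has third moment at most $6/\mu^3$. This covers the model of \cite{juneja} with $\mu=\mu_{\min}$. Any irreducible finite Markov chain in which each channel works in some state also has a finite outage scale.

\subsection{The AoI Regret Metric}
\begin{definition}[AoI and AoI regret]
The AoI satisfies $a(1)=1$ and
\begin{equation}
a(t+1)=1+a(t)\big(1-y_{k_t}(t)\big). \label{eq:age}
\end{equation}
Let $a_k(t)$ be the AoI when channel $k$ is always used. The AoI regret is
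\[
R(T)=\E\sum_{t=1}^Ta(t)-\min_k\E\sum_{t=1}^Ta_k(t).
\]
\end{definition}
For a deterministic sequence, the benchmark is the best channel in hindsight.

\begin{definition}[AoI-blind policies]
A policy is AoI-blind if $k_t$ depends only on its private randomness and its observations in slots $1,\dots,t-2$.
\end{definition}
This models acknowledgements that arrive one slot late. The policy knows $a(t-1)$, but it is not told $a(t)$.

\begin{example}
\label{ex:alt}
Channel 1 works exactly in even slots, and channel 2 exactly in odd slots. Each has throughput $1/2$ and average AoI $3/2$. Choosing a channel by a fair coin in every slot gives throughput $1/2$ and average AoI $2$. This policy loses no throughput but has linear AoI regret.
\end{example}

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. Logarithms are natural unless marked, and $e_k$ is the $k$th unit vector.

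\section{Main Results and Discussion}
\label{sec:results}
We state two lower bounds, then the upper bounds, and then compare them.

\subsection{Lower Bounds}
In both results the state space is $\{0,1\}^K$, and $Y_k$ reads the $k$th bit.

\begin{theorem}[Lower bound for all policies]
\label{thm:lower}
Let $D\ge8$ and $T\ge8KD$. For every policy there is an i.i.d.\ state process of outage scale $D$ on which $R(T)\ge c\sqrt{D^3KT}$.
\end{theorem}

\begin{theorem}[Lower bound for AoI-blind policies]
\label{thm:blind}
Let $T\ge9K$. For every AoI-blind policy there is a stationary state process of outage scale $8$, depending on $T$, on which
\[
R(T)\ge c\,\frac{K^{1/3}T^{2/3}}{\log T}-1 .
\]
\end{theorem}

\subsection{Upper Bounds}
A \emph{cycle} runs from a slot with AoI $1$ through the next success. The Reservoir policy (Algorithm~\ref{alg:res} in the appendix) holds a distribution $p$ over channels fixed during each cycle. In slot $t$ it redraws its channel from $p$ with probability $1/a(t)$, and otherwise keeps it. At a success, it charges the delivering channel the current AoI times the number of slots for which the last draw was used, and it updates $p$.

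\begin{theorem}[Upper bound under arbitrary correlation]
\label{thm:main}
Run the Reservoir policy with parameter $D$.
\begin{itemize}
\item[(a)] For every state process of outage scale $D$ and every $T$,
\[
R(T)\le C\sqrt{D^3KT}.
\]
\item[(b)] Suppose also that the states are i.i.d., with $\mu_k=\E Y_k(X_1)$, a unique best channel $k^*$ and gaps $\Delta_k=\mu_{k^*}-\mu_k$. Then
\[
R(T)\le CD^5\sum_{k\ne k^*}\frac{\log T}{\Delta_k}.
\]
\item[(c)] For integer $D$, a variant of the policy has the following guarantee. On every deterministic sequence, and for every channel $k$ that never fails $D$ times in a row,
\begin{align*}
&\E\sum_{t\le T}a(t)-\sum_{t\le T}a_k(t)\\
&\qquad\le C\sqrt{D^3KT}+CK^2D^2\log^2T .
\end{align*}
Nothing is assumed here about the other channels.
\end{itemize}
\end{theorem}

The second policy, Probe-and-Switch (Algorithm~\ref{alg:ps}), works in long blocks. It compares channels at different times, so slow fluctuations disturb its comparisons. In the remaining blocks it leaves a channel with probability proportional to a recently seen loss, and this profits from fluctuations. For independent stationary channels, the profit pays for the disturbance.

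\begin{theorem}[Upper bound for independent channels]
\label{thm:indep}
Suppose that the processes $(y_k(t))_{t\ge1}$, $k\in[K]$, are mutually independent, that each is stationary, and that the outage scale is $D$. There is an AoI-blind policy, depending only on $K$, $D$ and $T$, with
\[
R(T)\le C\sqrt{D^3KT}\,\log^2(KT).
\]
\end{theorem}

\begin{theorem}[Switching costs with independent arms]
\label{thm:switch}
Consider a bandit whose loss processes $(g_k(t))_{t\ge1}$ take values in $[0,1]$, are stationary and mutually independent, and are unaffected by the player. There is a policy, depending only on $K$ and $T$, whose expected total loss plus expected number of switches is at most
\[
T\min_k\E g_k(1)+C\sqrt{KT\log T}.
\]
\end{theorem}

\subsection{Discussion of Implications}
By Theorems~\ref{thm:lower} and \ref{thm:main}, correlation across time changes the minimax AoI regret by at most a constant factor. The reason is Lemma~\ref{lem:identity}: under the $1/a(t)$ rule, the expected total AoI is exactly linear in the distributions used. In Example~\ref{ex:alt}, the rule with a fair coin gives average AoI $3/2$.

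The simulations in \cite{juneja} found that AoI-aware variants of standard policies are not always better. Our results show when the current AoI affects the exponent of $T$. It does not for independent stationary channels, by Theorem~\ref{thm:indep}. Nor does it for i.i.d.\ states: only one channel is seen per slot, so such an instance is equivalent to one with independent channels. It does when the channels share a state that has memory, by Theorems~\ref{thm:blind} and \ref{thm:main}. Throughput shows no such effect, since one can run separate bandit algorithms in odd and even slots.

Part (b) of Theorem~\ref{thm:main} sums over all sub-optimal channels. It does not recover the bounded regret that \cite{juneja} obtains from known reward functions when no sub-optimal arm is competitive.

\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:blind}}

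\begin{lemma}[AoI relative to reference probabilities]
\label{lem:ref}
Given $m_1,\dots,m_T\in[0,1]$, put $\rho_T=0$ and $\rho_{t-1}=1+(1-m_t)\rho_t$. On every sample path of every policy,
\[
\sum_{t=1}^Ta(t)=\sum_{t=0}^T\rho_t+\sum_{t=1}^T\rho_t\,a(t)\big(m_t-y_{k_t}(t)\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:age}, $\rho_ta(t+1)-\rho_{t-1}a(t)$ equals $\rho_t-a(t)+\rho_ta(t)(m_t-y_{k_t}(t))$. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We follow the change of measure in \cite{auer}. Let $\mu=2/D\le1/4$ and $\epsilon=\frac18\sqrt{\mu K/T}\le\mu$. Let all outcomes be independent with mean $\mu$. Some channel $k$ is then used at most $T/K$ times in expectation. Raise its mean to $\mu+\epsilon$.

The KL divergence from the original law of the observations to the new one is at most $(T/K)\cdot2\epsilon^2/\mu$. By Pinsker's inequality, their total variation distance is at most $1/8$. In the new instance, the expected number of slots with $k_t\ne k$ is therefore at least $3T/8$.

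Apply Lemma~\ref{lem:ref} with $m_t=\mu+\epsilon$ to the policy and to channel $k$. This gives
\[
R(T)\ge\epsilon\sum_t\rho_t\,\E[a(t)\one\{k_t\ne k\}].
\]
If $T-t\ge1/\mu$, then $\rho_t\ge(1-e^{-1})/(2\mu)\ge1/(4\mu)$. This excludes at most $2/\mu\le T/16$ slots. The expected number of cycles is at most $1+2\mu T\le3\mu T$, so in expectation at most $3T/32$ slots have $a(t)\le1/(32\mu)$. At least $7T/32$ slots remain in expectation. Hence $R(T)\ge c\epsilon T/\mu^2\ge c\sqrt{D^3KT}$.
\end{proof}

\begin{lemma}[Dekel, Ding, Koren and Peres \cite{dekel-switch}]
\label{lem:dekel}
Let $n\ge\max\{K,6\}$. There are a random loss table $g\in[0,1]^{K\times n}$ and a random arm $\chi$, with $g_\chi(t)\le g_k(t)$ for all $k,t$, such that every player with bandit feedback satisfies
\begin{align*}
\E\Big[\sum_{t=1}^n\big(g_{k_t}(t)-g_\chi(t)\big)&+\sum_{t=2}^n\one\{k_t\ne k_{t-1}\}\Big]\\
&\ge c\,\frac{K^{1/3}n^{2/3}}{\log n}-1 .
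\end{align*}
\end{lemma}
In their table, $g_k(t)$ is $W_t+\frac12-\epsilon\one\{k=\chi\}$ clipped to $[0,1]$, for a common process $W$. Thus $\chi$ is best in every round. Their bound for deterministic players extends to randomized players by conditioning.

\begin{proof}[Proof of Theorem \ref{thm:blind}]
\emph{Step 1: a hidden switching cost.} Fix a table $g_k(t)\in[0,1]$, $t\in\mathbb Z$, in which an arm $\chi$ is best in every slot. Let $\sigma_k(t)$, $0\le k\le K$, be independent uniform signs. Put $\theta=1/32$, $m_k(t)=5/8-g_k(t)/4$ and
\[
\xi_k(t)=\sigma_0(t)+\sigma_0(t-1)+\sigma_k(t)-\sigma_k(t-1).
\]
Given the signs, let the $y_k(t)$ be independent with means $m_k(t)+\theta\xi_k(t)\in[1/4,3/4]$.

Let $\mathcal F_t$ be generated by the private randomness and by all signs and outcomes up to slot $t$. Then
\begin{align*}
\E[\xi_k(t)\mid\mathcal F_{t-2}]&=0,\\
\E[\xi_j(t-1)\xi_k(t)\mid\mathcal F_{t-2}]&=\one\{j\ne k\}.
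\end{align*}
For an AoI-blind policy, $k_t$, $k_{t-1}$ and $a(t-1)$ are $\mathcal F_{t-2}$-measurable. Expanding $a(t)$ by \eqref{eq:age} gives, for $t\ge2$,
\begin{align*}
&\E\big[a(t)\big(m_{k_t}(t)-y_{k_t}(t)\big)\mid\mathcal F_{t-2}\big]\\
&\qquad=\theta^2a(t-1)\one\{k_t\ne k_{t-1}\}.
\end{align*}
For $t=1$ the expectation is zero.

Apply Lemma~\ref{lem:ref} with $m_t=m_\chi(t)$ to the policy and to channel $\chi$. We have $a\ge1$, and $\rho_t\ge1$ for $t<T$. So the expected excess AoI over channel $\chi$ is at least
\begin{equation}
\theta^2\,\E\Big[\sum_{t=1}^{T-1}\big(g_{k_t}(t)-g_\chi(t)\big)+\sum_{t=2}^{T-1}\one\{k_t\ne k_{t-1}\}\Big].
\label{eq:hidden}
\end{equation}
Every term here is nonnegative.

\emph{Step 2: stationarity.} Take the table of Lemma~\ref{lem:dekel} with $n=\lfloor T/3\rfloor$. Pad it with zeros to length $2T$, repeat it periodically, and shift it by a uniform phase. With probability $n/(2T)\ge1/8$, a copy of the table starts in one of the slots $1,\dots,n$. It then ends before slot $T$, and all earlier slots of the run have zero losses.

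Fix such a phase. A bandit player who sees $g_{k_t}(t)$ can generate the signs and $y_{k_t}(t)$, and so can simulate the policy. Lemma~\ref{lem:dekel} therefore bounds \eqref{eq:hidden} from below on average over the table. Average also over the phase, and fix a table that attains at least the average.

With this table and a random phase, the outcomes are stationary and the regret is as claimed. Each channel works with conditional probability at least $1/4$, so the outage scale is $8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Outcomes in slot $T$ do not affect $a(1),\dots,a(T)$. For the analysis, we therefore set $y_k(T)=1$ for all $k$. This can only shorten waiting times, and the last cycle now ends in slot $T$. Write $p_t$ for the distribution in force in slot $t$, and $w(t)=(w_k(t))_k$.

\begin{lemma}[Reservoir identity]
\label{lem:identity}
Fix the state sequence. Suppose that in each slot the channel is redrawn from $p_t$ with probability $1/a(t)$ and is otherwise kept, where $p_t$ is any function of the history. Then
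\[
\E\sum_{t=1}^Ta(t)=\E\sum_{t=1}^T\ip{p_t}{w(t)}.
\]
In particular, $\sum_ta_k(t)=\sum_tw_k(t)$.
\end{lemma}
\begin{proof}
Let $b(t)$ be the number of slots, counting slot $t$, that the current draw still needs to end the cycle. Thus $b(t)=w_{k_t}(t)$ after a redraw, and $b(t)=b(t-1)-1$ otherwise. Put $\Phi_t=a(t)(b(t)-1)$ and $\Phi_0=0$. Given the history before slot $t$,
\begin{equation}
\E[a(t)b(t)]=\ip{p_t}{w(t)}+\Phi_{t-1}. \label{eq:step}
\end{equation}
Indeed, if $a(t)=1$, a redraw is certain and $\Phi_{t-1}=0$. Otherwise $a(t)-1=a(t-1)$, and keeping the channel contributes $(a(t)-1)(b(t-1)-1)=\Phi_{t-1}$.

Since $a(t)b(t)=a(t)+\Phi_t$ and $\Phi_T=0$, summing \eqref{eq:step} proves the identity. The last claim is the case $p_t=e_k$.
\end{proof}

The waiting times lie in the future, and a redraw may prevent us from seeing them. The charges correct for this exactly.

\begin{lemma}[Law of the charges]
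\label{lem:charge}
Let $E_{t,k}$ be the event that the last redraw of a cycle occurs in slot $t$ and selects $k$. Given the state sequence and the history before slot $t$,
\[
\PP(E_{t,k})=\frac{p_{t,k}}{a(t)+w_k(t)-1}.
\]
On this event, the charge is $Z=(a(t)+w_k(t)-1)\,w_k(t)$.
\end{lemma}
\begin{proof}
Write $a=a(t)$ and $w=w_k(t)$. The probability is
\[
\frac{p_{t,k}}a\prod_{j=1}^{w-1}\Big(1-\frac1{a+j}\Big)=\frac{p_{t,k}}{a+w-1}.
\]
At the success, the AoI is $a+w-1$ and the draw has been used for $w$ slots.
\end{proof}

\begin{lemma}[Tail of the AoI]
\label{lem:tail}
Let the outage scale be $D$, and put $d=\lceil2D\rceil$. For all $t$ and all integers $j\ge0$, we have $\PP(a(t)>(j+1)d)\le(9/16)^j$. Hence $\E(1+a(t)/D)^3\le C$.
\end{lemma}
\begin{proof}
Suppose a slot begins with AoI $a>d$. By Markov's inequality, the held channel works within $d$ slots with conditional probability at least $7/8$. Independently, the redraw coins for the ages $a,\dots,a+d-1$ all say ``keep'' with probability $(a-1)/(a+d-1)\ge1/2$. So after $d$ consecutive failures, each further run of $d$ failures has conditional probability at most $9/16$.
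\end{proof}

The policy uses the regularizer $\psi(p)=2-2\sum_k\sqrt{p_k}$. Its Bregman divergence is $B(q,p)=\sum_k(\sqrt{q_k}-\sqrt{p_k})^2/\sqrt{p_k}$. The next bound holds for charges of any size.

\begin{lemma}[Stability]
\label{lem:stab}
Let $\phi_i(p)=\min\{\sqrt{p_i},2\sqrt{1-p_i}\}$. For distributions $q$ and $p>0$, and for $Z\ge0$ and $\beta>0$,
\[
\frac{Z(p_i-q_i)}{p_i}-\beta B(q,p)\le\frac{Z^2\phi_i(p)}{\beta p_i}.
\]
\end{lemma}
\begin{proof}
We may assume $y=p_i-q_i>0$. With $x=\sqrt{p_i}-\sqrt{q_i}$, the left side is at most $(2Zx-\beta x^2)/\sqrt{p_i}\le Z^2/(\beta\sqrt{p_i})$. This settles the case $p_i<1/2$.

For $p_i\ge1/2$, put $m=1-p_i$. The triangle inequality on the other coordinates gives
\[
B(q,p)\ge\frac{(\sqrt{m+y}-\sqrt m)^2}{\sqrt m}\ge\frac{y^2}{4\sqrt m}.
\]
Maximizing over $y$ bounds the left side also by $Z^2\sqrt m/(\beta p_i^2)\le2Z^2\sqrt m/(\beta p_i)$.
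\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k^*$ be the benchmark channel and $S(p)=\sum_{k\ne k^*}\sqrt{p_k}$. Then $-\psi(p)\le2S(p)$ and $\sum_i\phi_i(p)\le3S(p)$.

Number the cycles $r=1,\dots,N$. Cycle $r$ starts in slot $t_r$, uses $\beta_r=D^{3/2}\sqrt{t_r+D}$ and the distribution $p^{(r)}$, and charges $Z_r$ to channel $i_r$. Put $\ell_r=Z_re_{i_r}/p^{(r)}_{i_r}$. Lemma~\ref{lem:charge} gives
\begin{align*}
\E\sum_r\ip{p^{(r)}}{\ell_r}&=\E\sum_t\ip{p_t}{w(t)},\\
\E\sum_r\ell_{r,k^*}&=\E\sum_tw_{k^*}(t).
\end{align*}
By Lemma~\ref{lem:identity}, it follows that
\begin{equation}
R(T)=\E\sum_r\ip{p^{(r)}-e_{k^*}}{\ell_r}. \label{eq:reduce}
\end{equation}

The vector $p^{(r)}$ minimizes $F_r(q)=\sum_{s<r}\ip q{\ell_s}+\beta_r\psi(q)$ and has positive coordinates. Hence $F_r(q)=F_r(p^{(r)})+\beta_rB(q,p^{(r)})$ on the simplex. Set $\beta_0=0$ and $\beta_{N+1}=\beta_N$. With $q=p^{(r+1)}$,
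\begin{align*}
&F_{r+1}(q)-F_r(p^{(r)})\\
&\quad=\ip q{\ell_r}+\beta_rB(q,p^{(r)})+(\beta_{r+1}-\beta_r)\psi(q).
\end{align*}
Sum over $r$, and use $\min F_{N+1}\le\sum_r\ell_{r,k^*}$ and Lemma~\ref{lem:stab}. Then \eqref{eq:reduce} gives $R(T)\le R_1+R_2$, where
\begin{align*}
R_1&=2\,\E\sum_r(\beta_r-\beta_{r-1})S(p^{(r)}),\\
R_2&=\E\sum_r\frac{Z_r^2\,\phi_{i_r}(p^{(r)})}{\beta_r\,p^{(r)}_{i_r}}.
\end{align*}

In slot $t$, the value of $\beta$ in force is
\[
\beta(t)=D^{3/2}\sqrt{t-a(t)+1+D}\ge\frac{D^{3/2}\sqrt t}{\sqrt{1+a(t)/D}}.
\]
Apply Lemma~\ref{lem:charge}, and then condition on the past and use Definition~\ref{def:scale}:
\begin{align*}
R_2&=\E\sum_{t,k}\frac{\phi_k(p_t)\,(a(t)+w_k(t)-1)\,w_k(t)^2}{\beta(t)}\\
&\le3D^{3/2}\sum_t\frac{\E[S(p_t)(1+a(t)/D)^{3/2}]}{\sqrt t}.
\end{align*}
By Cauchy--Schwarz and Lemma~\ref{lem:tail}, $R_2\le CD^{3/2}Q$, where
\[
Q=\sum_t\sum_{k\ne k^*}\sqrt{\E p_{t,k}/t}\le2\sqrt{KT}.
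\]

\emph{Part (a).} We have $R_1\le2D^{3/2}\sqrt{K(T+D)}$, which proves the claim for $T\ge D$. For $T<D$, use $R(T)\le T^2\le\sqrt{D^3T}$.

\emph{Part (b).} For $r\ge2$, we have $\beta_r-\beta_{r-1}\le D^{3/2}a(t_r-1)/\sqrt{t_r}$. Hence
\[
R_1\le CD^2\sqrt K+2D^{3/2}\sum_{t\ge2}\frac{\E[a(t-1)S(p_t)]}{\sqrt t}.
\]
Since $p_1$ is uniform, $Q\ge\sqrt K/2$. Cauchy--Schwarz and Lemma~\ref{lem:tail} now give $R(T)\le CD^{5/2}Q$.

For i.i.d.\ states, $w_k(t)$ is independent of $p_t$ and has mean $(1-(1-\mu_k)^{T-t+1})/\mu_k$. Also $\mu_k\ge1/D$ and $1/\mu_k-1/\mu_{k^*}\ge\Delta_k$. Lemma~\ref{lem:identity} therefore gives
\[
R(T)\ge\sum_{t,k}\Delta_k\E p_{t,k}-D^2.
\]
Let $G=(1+\log T)\sum_{k\ne k^*}1/\Delta_k\ge1$. By Cauchy--Schwarz, $Q^2\le(R(T)+D^2)G$. Together with $R(T)\le CD^{5/2}Q$, this yields $R(T)\le CD^5G$.

\emph{Part (c).} The variant adds one rule. When a draw has been used for $D$ slots without success, the policy acts as if it had succeeded and then discards that channel for good. It runs on the resulting virtual AoI $\tilde a(t)$ and minimizes over the remaining channels. The comparison channel $k$ is never discarded.

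Lemmas~\ref{lem:identity} and \ref{lem:charge} use only that a draw, unless replaced, ends the cycle after a number of slots fixed by the state sequence. They thus hold for $\tilde a$ with $\min\{w_j(t),D\}$ in place of $w_j(t)$, and so does Lemma~\ref{lem:tail}. This replacement leaves $w_k$ unchanged. Each $p^{(r+1)}$ lies in the face on which $p^{(r)}$ was chosen, and every such face contains $e_k$. So the proof of (a) gives
\[
\E\sum_t\tilde a(t)-\sum_ta_k(t)\le C\sqrt{D^3KT}.
\]

Let $M=\max_{t\le T}\tilde a(t)$. A real cycle containing $j\ge1$ pretended successes has length at most $2jM$, and total AoI at most $(2jM)^2$. There are fewer than $K$ pretended successes in all. Hence $\sum_ta(t)\le\sum_t\tilde a(t)+4K^2M^2$. Finally, Lemma~\ref{lem:tail} and a union bound give $\E M^2\le CD^2\log^2T$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:indep} and \ref{thm:switch}}
Consider a bandit played in blocks $t=1,2,\dots$ of $L$ steps each. Arm $k$ has loss $g_k(t,u)\in[0,1]$ in step $u$ of block $t$, and block loss $H_k(t)=\sum_ug_k(t,u)$. Algorithm~\ref{alg:ps} plays each block either as a \emph{free block} or as part of a four-block \emph{probe}.

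\begin{lemma}[Profit in a free block]
\label{lem:profit}
For fixed losses and fixed $p$, the expected loss in a free block $t$ is at most
\[
\ip p{H(t)}-\frac1{4L}\sum_{i,j}p_ip_j\big(H_i(t)-H_j(t)\big)^2+\frac14 .
\]
\end{lemma}
\begin{proof}
Drop $t$ and let $\delta(u)=g_i(u)-g_j(u)$. The ordered pair $(i,j)$ has expected loss $H_i-\frac1L\sum_{u<v}g_i(u)\delta(v)$. Its average with the equally likely pair $(j,i)$ is
\[
\frac{H_i+H_j}2-\frac1{2L}\sum_{u<v}\delta(u)\delta(v).
\]
Now use $2\sum_{u<v}\delta(u)\delta(v)\ge(H_i-H_j)^2-L$.
\end{proof}

Probes update $p$ with the log-barrier divergence $B_{\log}(q,p)=\sum_k(q_k/p_k-1-\log(q_k/p_k))$.

\begin{lemma}[One update]
\label{lem:update}
Let $\hat g=Z(e_i/p_i-e_j/p_j)$, where $|Z|\le L$ and $\eta L\le1/8$. Let $p'$ minimize $\eta\ip q{\hat g}+B_{\log}(q,p)$ over distributions $q$. Then $2/3\le p'_k/p_k\le2$ for all $k$. Moreover, for every positive distribution $q$ and every $x\in\mathbb R^K$,
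\begin{align}
\ip{p-q}{\hat g}&\le\frac{B_{\log}(q,p)-B_{\log}(q,p')}\eta+4\eta Z^2,\label{eq:omd}\\
\ip{p'-p}x&\le\eta Z^2+\frac\eta2\sum_{k,l}p_kp_l(x_k-x_l)^2.\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
Optimality gives $p'_k=p_k/(1+b_k-\lambda p_k)$, where $b=\eta Z(e_i-e_j)$ and $\lambda$ is a normalizing constant. Put $\gamma=\eta L$, and let $m$ maximize $p_m$.

If $\lambda p_m>3\gamma$, arm $m$ gains mass exceeding $2\gamma p_m$. Only the single arm with $b_k>0$ can lose mass, and it loses at most $\gamma p_m$. If $\lambda p_m<-3\gamma$, arm $m$ loses more than $2\gamma p_m/(1+2\gamma)$, while the only possible gain is at most $\gamma p_m/(1-\gamma)$. Both cases contradict $\sum_kp'_k=1$. So $|b_k-\lambda p_k|\le4\gamma\le1/2$, which gives the ratio bounds.

Let $z_k=(p_k-p'_k)/\sqrt{p_kp'_k}$. Then
\[
\|z\|^2=\eta\ip{p-p'}{\hat g}=\sum_kz_kb_k\sqrt{p'_k/p_k}\le2\eta|Z|\,\|z\|.
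\]
Thus $\|z\|\le2\eta|Z|$ and $\ip{p-p'}{\hat g}\le4\eta Z^2$. Optimality also gives
\[
\eta\ip{p'-q}{\hat g}=B_{\log}(q,p)-B_{\log}(q,p')-B_{\log}(p',p),
\]
and \eqref{eq:omd} follows.

Finally, subtract the mean $\ip px$ from $x$ and use $p_kp_k'\le p_k$. This gives $\ip{p'-p}x\le\|z\|\sqrt{\mathrm{Var}_p(x)}\le\eta Z^2+\eta\,\mathrm{Var}_p(x)$, which is \eqref{eq:drift}.
\end{proof}

\begin{lemma}[Profit pays for noise]
\label{lem:blocks}
Suppose that the $K$ sequences $(g_k(t,\cdot))_t$ are mutually independent and that each is stationary in $t$. The expected loss of Algorithm~\ref{alg:ps} in its first $n$ blocks is at most
\[
n\min_k\E H_k(1)+CKL\log(n+2)+n/4 .
\]
\end{lemma}
\begin{proof}
The claim is trivial for $n\le5$, so let $N=n-5\ge1$. Extend the sequences stationarily and independently to $t\in\mathbb Z$, and let the algorithm run forever. Let $p^t$ be its distribution at the start of block $t$.

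\emph{Step 1: the schedule.} The pattern $0001$ cannot overlap itself, so a probe starts at every block $s\ge1$ at which the pattern ends. Its update takes effect in block $s+4$. Hence $p^t$ depends only on the coins up to $c_{t-4}$.

Given $p^t$, the losses and the offsets $o$, a probe therefore starts at $t$ with probability $1/16$. Block $t$ is free with probability at least $1/16$, since it is free when $c_{t-3}=\dots=c_t=0$. If block $t$ belongs to a probe, its arm has law $p^t$. Put
\[
v_t=\E\sum_{i,j}p^t_ip^t_j\big(H_i(t)-H_j(t)\big)^2,\qquad V=\sum_{t=1}^nv_t.
\]
By Lemma~\ref{lem:profit}, the expected loss is at most
\begin{equation}
\sum_{t=1}^n\E\ip{p^t}{H(t)}-\frac V{64L}+\frac n4. \label{eq:loss}
\end{equation}

\emph{Step 2: the offsets stay independent.} Define $x_k(s)=H_k(s+o_k)$. By independence and stationarity, the law of $x$ given $o$ does not depend on $o$. The distributions $p^t$ are functions of $x$ and of private randomness other than $o$. Therefore $o$ is independent of $(x,(p^t)_t)$.

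Define the quantity, symmetric in $s$ and $s'$,
\[
\Gamma_t(s,s')=\sum_{i\ne j}p^t_ip^t_j\big(x_i(s)-x_j(s')\big)^2.
\]
Substitute $H_k(t)=x_k(t-o_k)$ and average over $o$:
\begin{align}
\E\ip{p^t}{H(t)}&=\tfrac12\E\ip{p^t}{x(t)+x(t-1)},\label{eq:avg}\\
4v_t&=\E\big[\Gamma_t(t,t)+2\Gamma_t(t-1,t)\notag\\
&\qquad\quad+\Gamma_t(t-1,t-1)\big].\notag
\end{align}
In particular,
\begin{equation}
\E\Gamma_t(t,t)\le4v_t,\qquad\E\Gamma_t(t-1,t)\le2v_t. \label{eq:gamma}
\end{equation}

\emph{Step 3: noise.} If a probe with $i\ne j$ starts at $s$, let $Z_s=x_i(s)-x_j(s+2)$ and let $\hat g_s$ be its estimate. Otherwise let both be zero. Split $Z_s$ into three differences, passing through $x_j(s+1)$ and $x_i(s+1)$. The distribution does not change during a probe, so
\begin{align*}
\E Z_s^2\le3\,\E\big[&\Gamma_{s+1}(s,s+1)+\Gamma_{s+1}(s+1,s+1)\\
&+\Gamma_{s+2}(s+1,s+2)\big].
\end{align*}
By \eqref{eq:gamma},
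\begin{equation}
\sum_{s=1}^N\E Z_s^2\le24V. \label{eq:noise}
\end{equation}

\emph{Step 4: learning.} Given $x$, $p^s$ and a probe at $s$, the mean of $\hat g_s$ is $x(s)+x(s+2)$ plus a multiple of the all-ones vector. Let $k^*$ attain $h^*=\min_k\E H_k(1)$, and take $q=(1-1/n)e_{k^*}+p^1/n$. Then $B_{\log}(q,p^1)\le K\log n$ and $\E\ip q{x(s)}\le h^*+L/n$.

Sum \eqref{eq:omd} over the probes with $s\le N$, take expectations, and multiply by $8$. With \eqref{eq:noise}, this gives
\begin{align}
&\frac12\sum_{s=1}^N\E\ip{p^s}{x(s)+x(s+2)}\notag\\
&\qquad\le nh^*+L+\frac{8K\log n}\eta+768\eta V. \label{eq:learn}
\end{align}

\emph{Step 5: aligning the time indices.} By \eqref{eq:avg} and re-indexing, $\sum_{t\le n}\E\ip{p^t}{H(t)}$ exceeds the left side of \eqref{eq:learn} by at most
\[
5L+\frac12\sum_{s=1}^N\E\ip{p^{s+3}-p^s}{x(s+2)}.
\]
The $s$th inner product vanishes unless a probe starts at some $s'\in\{s-3,s-2,s-1\}$, and there is at most one such probe. By \eqref{eq:drift} and the ratio bounds of Lemma~\ref{lem:update}, the inner product is then at most
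\[
\eta Z_{s'}^2+2\eta\,\Gamma_{s+2}(s+2,s+2).
\]
Each probe is counted at most three times. By \eqref{eq:gamma} and \eqref{eq:noise}, the excess is at most $5L+40\eta V$.

Insert this and \eqref{eq:learn} into \eqref{eq:loss}. The coefficient of $V$ is $808\eta-1/(64L)$, which is negative for $\eta=2^{-16}/L$. Dropping that term proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Let $A=\lceil2D\rceil\lceil\log_2(KT)\rceil$. Given the past, a channel fails throughout the next $\lceil2D\rceil$ slots with probability at most $1/8$. So, except with probability $(KT)^{-2}$, no channel fails $A$ times in a row during slots $1,\dots,T$. The exceptional event contributes at most $1$ to the expected total AoI.

Divide time into $n=\lfloor T/(A+L)\rfloor$ blocks, each with $A$ warm-up slots followed by $L$ steps. Let $g_k(t,u)$ be the value of $\min\{a_k,A\}/A$ at the start of step $u$ of block $t$. It is a function of the preceding $A-1$ outcomes of channel $k$, which lie in the same block. These losses therefore satisfy the hypothesis of Lemma~\ref{lem:blocks}.

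Run Algorithm~\ref{alg:ps}, using the first arm of each block during its warm-up as well. Use one fixed channel in the slots after block $n$. The algorithm needs only losses of a block's first arm, before any change of arm. It needs each such loss no earlier than the following slot, when the outcomes involved are at least two slots old. So the policy is AoI-blind.

Outside the exceptional event, a run of failures cannot contain a whole warm-up. It thus meets at most three stretches on a single channel, and $a(t)\le3A$ throughout. Moreover, $a(t)=a_k(t)\le A$ whenever $k$ was used in the preceding $A$ slots. Hence the AoI equals $A$ times the algorithm's loss in all but $2A$ slots of each block. Also $\sum_{t\le T}a_k(t)\ge A\sum_{t\le n}H_k(t)$ for every $k$. Lemma~\ref{lem:blocks} now gives
\[
R(T)\le C\big(AKL\log T+A^2T/L+A^2\big).
\]
Take $L=\lceil\sqrt{AT/(K\log T)}\,\rceil$. For $T\ge KA\log T$, this bound is at most $CA^{3/2}\sqrt{KT\log T}$. For smaller $T$, the same estimate follows from $R(T)\le3AT+1$. Finally, $A\le CD\log(KT)$.
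\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
If $T<K\log T$, the trivial bound $2T$ suffices. Otherwise take $L=\lceil\sqrt{T/(K\log T)}\,\rceil$ and apply Lemma~\ref{lem:blocks} with $n=\lfloor T/L\rfloor$. Each block has at most two switches. The remaining slots, played on one arm, cost at most $L+1$.
\end{proof}

\section{Conclusions and Future Work}
When outages are short, a scheduler can compete with the best fixed channel at the optimal rate without any model of how blockages evolve. It suffices to redraw the channel with probability one over the current AoI and to update once per delivery. With acknowledgements one slot late, the square-root rate survives for independent stationary channels but not for correlated ones.

Three questions remain open. The first is whether the optimal dependence on $D$ can be reached without knowing $D$. The second is whether known reward functions can replace $K$ by a smaller quantity when the state has memory. The third is how the regret of AoI-blind policies moves from $\sqrt T$ to $T^{2/3}$ as the dependence between channels grows.

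\appendix
In both algorithms, minimization is over probability distributions on $[K]$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} outage scale $D$\;
\textbf{Initialize:} $\Lambda=0\in\mathbb R^K$\;
\For{$t=1,2,\dots$}{
 \If{$a(t)=1$}{
  $\beta=D^{3/2}\sqrt{t+D}$\;
  $p=\arg\min_q\ \ip q\Lambda+\beta\psi(q)$\;}
 Toss a coin with heads probability $1/a(t)$\;
 \eIf{heads}{Draw $k_t\sim p$ and set $h=1$, even if the channel is unchanged\;}{$k_t=k_{t-1}$ and $h=h+1$\;}
 Send the update on channel $k_t$\;
 \If{it succeeds}{$Z=a(t)\,h$\; $\Lambda_{k_t}=\Lambda_{k_t}+Z/p_{k_t}$\;}
}
\caption{\sc Reservoir}
\label{alg:res}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} block length $L$\;
\textbf{Initialize:} $\eta=2^{-16}/L$, $p$ uniform, $t=1$\;
Draw independent fair bits $o_1,\dots,o_K$ (offsets) and $c_{-2},c_{-1},c_0,\dots$ (coins)\;
\While{true}{
 Draw $i$ and $j$ independently from $p$\;
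 \eIf{$(c_{t-3},c_{t-2},c_{t-1},c_t)=(0,0,0,1)$}{
  \emph{Probe:} play $i$ in blocks $t,t+1$ and $j$ in blocks $t+2,t+3$\;
  $Z=H_i(t+o_i)-H_j(t+2+o_j)$\;
  $\hat g=Z(e_i/p_i-e_j/p_j)$\;
  $p=\arg\min_q\ \eta\ip q{\hat g}+B_{\log}(q,p)$\;
  $t=t+4$\;}{
  \emph{Free block:} draw $U$ uniformly from $[L]$ and play $i$ in steps $1,\dots,U$\;
  In the remaining steps, play $j$ with probability $g_i(t,U)$, and otherwise stay on $i$\;
  $t=t+1$\;}
}
\caption{\sc Probe-and-Switch}
\label{alg:ps}
\end{algorithm}

\end{document}
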